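# Gated Adaptive Methods Dominate SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Savarese et al. (2019) proved that adaptive methods with delayed learning rates converge at rate $O(1/\sqrt T)$. Their constant exceeds SGD's by up to the ratio $\kappa$ between the largest and smallest rate, which for Adam's rates is of order $1/\epsilon$. We show that this loss is real, even for fixed rates in two dimensions, and that a coordinate-wise gate removes it. The gated method attains SGD's leading term up to a factor arbitrarily close to one, while keeping the benefit of its larger rates above the noise level. A momentum variant needs no delay. Gating can also beat SGD: on the $k$ largest of the $d$ partial derivatives, it replaces SGD's factor $\sqrt d$ by $\sqrt{k\log(ed/k)}$. We prove that this is optimal among all algorithms in high dimension.

## 1 Introduction

Adaptive gradient methods give each parameter its own learning rate, and new rules for choosing these rates appear often. Guarantees that hold for every such rule are therefore useful. Savarese et al. (2019, Theorem 2) gave one: if the rates are bounded above and below, and are fixed before the current sample is drawn, the method converges at rate $O(1/\sqrt T)$.

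This matches SGD in $T$ only. The bound grows linearly with the spread $\kappa$ of the rates, so it asks for $\kappa^2$ times as many samples as SGD. With Adam's default $\epsilon$ and gradients of unit size, $\kappa$ can be $10^8$. The later analyses of general rates that we know lose at least as much (Section 3).

We remove this loss, and then obtain guarantees that SGD cannot match.

- **Gated Adam.** Section 4 shows that the bound of Savarese et al. is tight for fixed rates, so any improvement must change the update. Our change lets a coordinate use its adaptive rate only while its averaged gradient is significant. The factor $\kappa$ then disappears from the leading term. We also drop their assumption on the output distribution, replace bounded gradients by bounded second moments, and show how to drop the delay.

- **WindowGrad.** Section 5 adapts the averaging window. At the last iterate of a single run, every group of $k$ parameters satisfies SGD's bound for a $k$-dimensional problem, up to a logarithm. No sparsity is assumed.

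Section 6 gives a matching lower bound for groups of parameters, including the logarithm.

## 2 Preliminaries

### 2.1 Notation

Operations on vectors are element-wise, $\odot$ is the element-wise product, and $\|\cdot\|$ is the Euclidean norm. Time is indexed by $t$ and coordinates by $i$. We write $x_+=\max(x,0)$, $\mathrm{clip}_B(x)=\max(-B,\min(x,B))$, and $S_\lambda(x)=x-\mathrm{clip}_\lambda(x)$ for soft thresholding.

For $1\le k\le d$, let $\|v\|_{(k)}^2$ be the sum of the $k$ largest values of $v_i^2$. Thus $\|v\|_{(1)}=\|v\|_\infty$ and $\|v\|_{(d)}=\|v\|$.

### 2.2 Stochastic Non-Convex Optimization

We minimize $f(w)=\mathbb E_{s\sim\mathcal D}[f_s(w)]$ over $\mathbb R^d$. At step $t$, a method draws a fresh sample $s_t$ and observes $g_t=\nabla f_{s_t}(w_t)$. We abbreviate $F_t=\nabla f(w_t)$ and assume the following.

- **(A1)** $\nabla f$ is $M$-Lipschitz, and $f(w_1)-\inf f\le D$.
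- **(A2)** For all $w$ and $i$, $\mathbb E\nabla f_s(w)=\nabla f(w)$ and $\mathbb E[(\partial_if_s(w))^2]\le G^2$.

Let $\sigma^2>0$ be an upper bound on $\mathbb E\|\nabla f_s(w)-\nabla f(w)\|^2$. One can always take $\sigma^2=dG^2$. The assumptions imply that $|\partial_i f|\le G$, and that $\|\nabla f(w)\|^2\le 2MD$ whenever $f(w)\le f(w_1)$.

Assumption (A2) is weaker than the condition $\|\nabla f_s\|_\infty\le G$ of Savarese et al. Assumption (A1) is the usual two-sided form of smoothness. They use only the quadratic upper bound that it implies, as does our Theorem 4.

## 3 Related Work

Consider the update
$$w_{t+1}=w_t-a_t\odot g_t,\qquad a_t=\alpha_t\eta_t, \tag{1}$$
with a global rate $\alpha_t$ and parameter-wise rates $\eta_t$. A quantity is *delayed* if it is determined by $s_1,\dots,s_{t-1}$. Positive rates have *spread* at most $\kappa$ if $\max_i\eta_{t,i}\le\kappa\min_i\eta_{t,i}$ for all $t$. For example, Delayed Adam and AvaGrad use $\eta_t=1/(\sqrt{v_{t-1}}+\epsilon)$, where $v_t$ is a moving average of $g_t^2$. Their spread is at most $1+G/\epsilon$ when $\|g_t\|_\infty\le G$.

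For delayed rates, Savarese et al. bound the expected squared gradient norm at a random iterate by
$$\mathbb E\left[\frac{D+\frac{MG^2}{2}\sum_t\|a_t\|^2}{\sum_t\min_ia_{t,i}}\right]. \tag{2}$$
They assume that the denominator is independent of each sample, and give a worst-case version without that assumption. For spread $\kappa$, the tuned worst-case value is $\kappa\sqrt{2dMDG^2/T}$. SGD achieves this with $\kappa=1$ (Ghadimi & Lan, 2013), and its rate is optimal under a variance bound (Arjevani et al., 2023).

Guo et al. (2021) remove the delay by using large momentum. Fang et al. (2026) use momentum and normalized steps, and also cover matrix preconditioners and heavy tails. The table shows the order of the factor lost against SGD in the leading term, on the scale of squared gradient norms.

| Result | Rates | Factor |
|---|---|---|
| Savarese et al. (2019) | delayed | $\kappa$ |
| Guo et al. (2021) | arbitrary | $\kappa^{5/4}$ |
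| Fang et al. (2026) | arbitrary | $\kappa$ |
| Corollary 1 and Theorem 3 | arbitrary | $1$ |

Other results restrict the rule. ADOPT (Taniguchi et al., 2024) allows any $\beta_2$ under a second-moment bound, with constants polynomial in $1/\epsilon$. Adam with $\beta_2\to1$ avoids that polynomial dependence (Défossez et al., 2022). Hu & Simchi-Levi (2026) obtain SGD's rate plus the regret of the preconditioners against the identity, which a general rule does not control.

Scaling or masking updates according to their reliability is an established idea (Schaul et al., 2013; Balles & Hennig, 2018; Liang et al., 2024; Joo et al., 2026). So is splitting an update between an adaptive and a simpler optimizer (Zmushko et al., 2024). Our threshold follows Donoho & Johnstone (1994), and our clipping argument follows Catoni (2012). Our contribution is the guarantees and lower bounds.

## 4 SGD's Rate without Paying for the Spread

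We first ask whether a sharper analysis of (1) could improve (2). For fixed rates it cannot, even if we judge the method by its best iterate and by a single partial derivative.

**Theorem 1.** *Let $d\ge2$, $a\in(0,1/M]^d$ and $\ell=\min_ia_i$. Let $\mathcal B=\frac{D}{\ell T}+\frac{MG^2\|a\|^2}{2\ell}$ be the value of (2) for $a_t=a$. There is a problem satisfying (A1), (A2) and $\|\nabla f_s\|_\infty\le G$ on which, with probability at least $1/2$, update (1) with $a_t=a$ has*
$$\min_{t\le T}\|\nabla f(w_t)\|_\infty^2\ \ge\ 10^{-5}\min\{\mathcal B,\,G^2,\,MD\}.$$

*Proof.* See Appendix A. Noise drives the fast coordinates uphill and cancels the descent of the slowest one. Drori & Shamir (2020) used such a cancellation for SGD in a dimension growing with $T$. We obtain it in fixed dimension from a ratchet driven by state-dependent noise, a mechanism from physics (Büttiker, 1987). ∎

If $d-1$ of the rates equal $\kappa\ell$, then $\mathcal B\ge\kappa\sqrt{dMDG^2/T}$ for every $\ell$. Moreover, every fixed choice of rates, including SGD's, has $\mathcal B\ge\sqrt{2dMDG^2/T}$.

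The harm comes from large steps in coordinates whose gradient is mostly noise. We detect those coordinates with a moving average. Given $\theta\in(0,1]$ and $\Lambda>0$, set
$$B=\frac{G}{\sqrt{\theta\Lambda}},\qquad \lambda=2G\sqrt{\theta\Lambda}. \tag{3}$$

> **Algorithm 1: Gated update**
>
> Set $m_0=0$. For $t=1,\dots,T$:
> 1. Receive rates $a_t$ and a fallback rate $\ell_t\in[0,\min_ia_{t,i}]$.
> 2. Set $\hat a_{t,i}=a_{t,i}$ if $|m_{t-1,i}|>2\lambda$, and $\hat a_{t,i}=\ell_t$ otherwise.
> 3. Draw $s_t$ and set $w_{t+1}=w_t-\hat a_t\odot g_t$.
> 4. Set $m_t=(1-\theta)m_{t-1}+\theta\,\mathrm{clip}_B(g_t)$.

For delayed inputs, this is again a delayed method of the form (1). It uses one sample per step and one extra vector. With the rates of Delayed Adam, we call it Gated Adam.

**Theorem 2.** *Assume (A1) and (A2). Let $\theta\in(0,1]$, $\rho\in(0,1/4]$ and $\Lambda\ge\log\big(e+\frac{4dT\theta^2G^2}{MD}\big)$. Run Algorithm 1 with any delayed $a_t,\ell_t$ such that $0\le\ell_t\le a_{t,i}\le H:=\rho\theta/M$. Define*
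$$R=D+\frac{M\sigma^2}{2}\,\mathbb E\sum_{t=1}^T\ell_t^2 .$$
*Then*
$$\mathbb E\sum_{t=1}^T\ell_t\|\nabla f(w_t)\|^2\le(1+3\rho)R, \tag{4}$$
$$\mathbb E\sum_{t=1}^T\sum_{i=1}^da_{t,i}\big(|\partial_if(w_t)|-3\lambda\big)_+^2\le7R. \tag{5}$$

*Proof.* See Appendix B. ∎

With $\ell_t=\min_ia_{t,i}$, (4) is the inequality behind (2), with the noise term $G^2\|a_t\|^2$ reduced to at most $dG^2\min_ia_{t,i}^2$. A gate that never opened would also satisfy (4), so the content of the theorem is that (5) holds in the same run. Progress above the level $3\lambda$ is credited at the full adaptive rates, while noise is charged only at the smallest rate.

**Corollary 1.** *Let $\eta_t$ be any delayed rates of spread at most $\kappa$, and let $\rho\in(0,1/4]$. Take*
$$\ell_t=\ell=\min\Big\{\sqrt{\tfrac{2D}{M\sigma^2T}},\ \tfrac{\rho}{\kappa M}\Big\},\qquad \alpha_t=\frac{\ell}{\min_i\eta_{t,i}},\qquad\theta=\frac{\kappa M\ell}{\rho},$$
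*and $\Lambda$ as in Theorem 2. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|^2\le(1+3\rho)\left(\sqrt{\frac{2MD\sigma^2}{T}}+\frac{\kappa MD}{\rho T}\right).$$

*Proof.* We have $\theta\le1$ and $\ell\le a_{t,i}\le\kappa\ell=H$. Divide (4) by $\ell T$. ∎

Savarese et al. observe that AvaGrad recovers SGD's constant when $d=1$. Corollary 1 comes arbitrarily close to that constant in every dimension. For fixed $\rho$ and $\sigma^2=dG^2$, its first term dominates once $T\gtrsim\kappa^2MD/(dG^2)$. This is also when their worst-case bound first falls below the trivial bound $dG^2$.

Inequality (5) gives a guarantee even with no fallback, when the gate simply masks the original update.

**Corollary 2.** *Let $\eta_t$ be any delayed rates of spread at most $\kappa$, and let $1\le k\le d$. Take $\ell_t=0$, $\rho=1/4$,*
$$\Lambda=\log\Big(e+\frac{4\kappa d}{k}\Big),\qquad\theta=\min\Big\{1,\sqrt{\tfrac{\kappa MD}{k\Lambda G^2T}}\Big\},\qquad\alpha_t=\frac{H}{\max_i\eta_{t,i}}.$$
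*Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(w_t)\|_{(k)}^2\le128\sqrt{\frac{\kappa k\Lambda\,MDG^2}{T}}. \tag{6}$$

*Proof.* If $\theta=1$, the right side exceeds $kG^2$ and the claim is trivial. Otherwise $4dT\theta^2G^2/(MD)\le4\kappa d/k$, so Theorem 2 applies with $R=D$. We have $a_{t,i}\ge H/\kappa$ and
$$\|v\|_{(k)}^2\le2\sum_i(|v_i|-3\lambda)_+^2+18k\lambda^2.$$
By (5), the left side of (6) is at most $56\kappa MD/(\theta T)+72kG^2\theta\Lambda$, which equals the right side. ∎

Theorem 1 shows that ungated rates can pay $\kappa\sqrt d$ for every $k$. Masking reduces this to $\sqrt{\kappa k\Lambda}$, which beats SGD's $\sqrt d$ when $\kappa k\Lambda\ll d$.

One run can achieve both kinds of bound. Suppose that $\theta<1$ and $\sigma^2\ge32\kappa k\Lambda G^2$ in Corollary 2. Then the fallback $\ell_t=\sqrt{2D/(M\sigma^2T)}$ is at most $H/\kappa$, and it gives $R=2D$. That run satisfies (6) with constant $184$, and by (4) it satisfies SGD's Euclidean bound within a factor $7/4$.

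Finally, the delay can be dropped if the adaptive rates act on the significant part of the momentum.

**Theorem 3.** *In Theorem 2, let $\rho\le1/64$ and allow $a_t$ to depend also on $s_t$, with $\ell_t$ still delayed. Compute $m_t$ as in Algorithm 1, and update*
$$w_{t+1}=w_t-a_t\odot u_t-\ell_t(g_t-u_t),\qquad u_t=S_\lambda(m_t).$$
*Then (5) holds, and (4) holds with $1+7\sqrt\rho$ in place of $1+3\rho$.*

*Proof.* See Appendix B.2. ∎

Both corollaries therefore extend to undelayed rates with the same proofs. Corollary 1 holds with the factor $1+7\sqrt\rho$, and Corollary 2 holds with $\rho=1/64$ and a larger absolute constant. Under bounded gradients, this covers Adam's own rates for every $\beta_2$.

## 5 WindowGrad: An Adaptive Method with an Adaptive Window

In Corollary 2, the best window $1/\theta$ depends on the group size $k$. To serve all sizes at once, we double the window until the guaranteed descent pays for the samples used. Growing a batch until a test succeeds goes back at least to Byrd et al. (2012).

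> **Algorithm 2: WindowGrad**
>
> Set $w=w_1$, $n=1$ and $\Lambda=\log(2dT/\delta)$. While at least $n$ of the $T$ samples remain:
> 1. Let $B_n,\lambda_n$ be given by (3) with $\theta=1/n$.
> 2. Average $\mathrm{clip}_{B_n}(\nabla f_s(w))$ over $n$ fresh samples to get $m$, and set $u=S_{\lambda_n}(m)$.
> 3. If $\|u\|^2\ge8nMD/T$, set $w\leftarrow w-u/M$ and $n\leftarrow1$. Otherwise set $n\leftarrow2n$.
>
> Return the last iterate $\hat w=w$.

**Theorem 4.** *Assume (A1) and (A2), and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $k\le d$ simultaneously, the $k$-th largest value of $(\partial_if(\hat w))^2$ is at most $64\sqrt{\Lambda MDG^2/(kT)}$. Consequently,*
$$\|\nabla f(\hat w)\|_{(k)}^2\le128\sqrt{\frac{k\Lambda MDG^2}{T}},\qquad\|\nabla f(\hat w)\|_4^2\le64\sqrt{\frac{\Lambda\log(ed)\,MDG^2}{T}}.$$

*Proof.* See Appendix C. ∎

For $k=1$ alone, greedy coordinate descent with large batches gives such a bound by a standard argument. Theorem 4 covers every $k$ at the same point.

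It also lets us choose the rates in hindsight. By Cauchy–Schwarz and AM–GM, the $\ell_4$ bound gives
$$\sum_ia_i(\partial_if(\hat w))^2\le\frac DT+1024\,\Lambda\log(ed)\,MG^2\|a\|^2\qquad\text{for all }a\in[0,\infty)^d.$$
The argument behind (2) gives this inequality on average, without the logarithms, for the single vector $a$ used in training. WindowGrad satisfies it for all $a$ at once.

## 6 Optimality

**Theorem 5.** *Let $d'=\lfloor d/k\rfloor\ge2^{32}T^4$, and suppose that*
$$\mathcal R:=\sqrt{\frac{k\log(d')\,MDG^2}{T}}\le\min\{MD,\,kG^2\}.$$
*Consider any randomized algorithm that makes $T$ stochastic gradient queries, each with a fresh sample, and outputs any point $\hat w$. There is a problem satisfying (A1) and (A2) on which $\|\nabla f(\hat w)\|_{(k)}^2\ge10^{-7}\mathcal R$ with probability at least $1/3$. The same holds for an unbiased oracle with values in $\{-G,G\}^d$.*

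*Proof.* See Appendix D. We use a chain in the manner of Carmon et al. (2020) and Arjevani et al. (2023), and hide each link among many noisy coordinates. ∎

In this regime, Corollary 2 with $\kappa=O(1)$ is minimax optimal up to a constant. For fixed $\delta$, Theorem 4 is optimal simultaneously for all $k\le\sqrt d$ that meet the hypotheses.

## 7 Conclusion

Delayed adaptive methods can be slower than SGD by the full spread of their rates. A coordinate-wise gate removes this loss from the leading term. When the spread is bounded, it also gives optimal bounds for groups of parameters, which fixed rates cannot match.

Our tuning uses $M$, $D$, $G$, $T$ and a bound on the spread, and we report no experiments. We leave open whether masking alone can improve on the factor $\sqrt\kappa$ in Corollary 2.

# Appendix

## A Proof of Theorem 1

Assume that $a_d=\ell$, and start at the origin. Define $\Psi$ by $\Psi(0)=0$ and $\Psi'(v)=\min\{1,(v/D+3/2)_+\}$. Then $\Psi\ge-D$, $\Psi'$ is $1/D$-Lipschitz, and $\Psi'=1$ on $[-D/2,\infty)$. We take
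$$f=\Psi\circ V,\qquad V(w)=\varepsilon w_d+\sum_{i<d}\phi_i(w_i),\qquad\phi_i(0)=0.$$
If $|\phi_i''|\le M/2$ and $\|\nabla V\|^2\le MD/2$, then (A1) holds. Wherever $V\ge-D/2$, we have $\partial_df=\varepsilon$. It therefore suffices to keep the iterates in this region.

**Case 1: $D/(\ell T)\ge\mathcal B/2$.** Take $\phi_i=0$, no noise, and $\varepsilon^2=\frac12\min\{D/(\ell T),G^2,MD\}$. Then $V(w_t)=-(t-1)\ell\varepsilon^2\ge-D/2$ for $t\le T$, which proves the claim.

**Case 2: $MG^2\|a\|^2/(2\ell)\ge\mathcal B/2$.** Let $A=\sum_{i<d}a_i^2\ge\|a\|^2/2$, and set
$$P=\min\Big\{\frac{MG^2A}{4\ell},\,G^2,\,\frac{MD}{18}\Big\},\qquad\gamma=\sqrt{\frac{P\ell}{MA}},\qquad\varepsilon^2=\frac P{5184}.$$
Since $P\ge\frac1{18}\min\{\mathcal B,G^2,MD\}$, this $\varepsilon$ is large enough. Also $\gamma\le G/2$, and
$$\gamma^2\sum_{i<d}a_i\le\frac{\gamma^2A}{\ell}\le\frac D{18}. \tag{7}$$

*The objective.* Let $N_i=\lceil2/\sqrt{Ma_i}\rceil$, so that $4\le Ma_iN_i^2\le9$. Define
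$$\phi_i'(x)=\frac{\gamma}{12N_i}\Big(1-2\cos\frac{2\pi x}{N_ia_i\gamma}\Big).$$
Then $|\phi_i'|\le\gamma/(4N_i)$ and $|\phi_i''|\le\pi/(3a_iN_i^2)\le M/2$. By (7),
$$\|\nabla V\|^2\le\varepsilon^2+\frac{M\gamma^2}{64}\sum_{i<d}a_i\le \frac{MD}2.$$

*The noise.* A sample $s$ consists of independent variables $\zeta_i(j)$, for $i<d$ and $j\in\mathbb Z$, with means $-\phi_i'(ja_i\gamma)/\gamma$. If $N_i$ divides $j$, this mean is $1/(12N_i)$ and we take $\zeta_i(j)\in\{0,1\}$. Otherwise we take $\zeta_i(j)\in\{-1,1\}$.

Let $\nu_{s,i}$ linearly interpolate the values $-\gamma\zeta_i(j)-\phi_i'(ja_i\gamma)$ at the points $ja_i\gamma$, and put
$$f_s(w)=f(w)+\sum_{i<d}\int_0^{w_i}\nu_{s,i}(x)\,dx.$$
The noise has mean zero, and $\|\nabla f_s\|_\infty\le\max\{3\gamma/2,\varepsilon\}\le G$.

Let $J_{t,i}$ be independent Markov chains that start at $0$ and move from $j$ to $j+\zeta_i(j)$, using sample $s_t$. Up to and including the first time that $V(w_t)<-D/2$, we have $w_{t,i}=a_i\gamma J_{t,i}$ for $i<d$, and $w_{t,d}=-(t-1)\ell\varepsilon$.

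*The climb.* For $j=qN_i+r$ with $0\le r\le N_i$, define
$$U_i(j)=2N_i^2q+r^2+N_ir.$$
The two representations of a multiple of $N_i$ give the same value, and $U_i(j)\le2N_ij$.

From $r=0$, the increment of $U_i$ is $N_i+1$ with probability $1/(12N_i)$, and zero otherwise. From $0<r<N_i$, it is $1+(2r+N_i)\zeta_i(j)$, with mean at least $1-3/4$. So every increment has conditional mean at least $1/12$ and absolute value at most $3N_i$.

Let $c_i=a_i\gamma^2/(24N_i^2)$. Integrating $\phi_i'$ gives
$$\phi_i(ja_i\gamma)\ge\frac{a_i\gamma^2j}{12N_i}-\frac{a_i\gamma^2}{12\pi}\ge c_iU_i(j)-\frac{a_i\gamma^2}{12\pi}. \tag{8}$$
Put $\mu=4/D$. By (7), $\mu a_i\gamma^2\le2/9$. Hoeffding's lemma then gives, conditionally on the past,
$$\mathbb E\,e^{-\mu c_i\Delta U_i}\le\exp\Big(-\frac{\mu c_i}{12}+\frac92\mu^2c_i^2N_i^2\Big)\le e^{-\mu c_i/24}.$$
Moreover, $\sum_{i<d}c_i/24\ge M\gamma^2A/5184=\ell\varepsilon^2$. Hence, for
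$$X_t=\sum_{i<d}c_iU_i(J_{t,i})-(t-1)\ell\varepsilon^2,$$
the process $e^{-\mu X_t}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $X_t>-D/4$ for all $t$ with probability at least $1-1/e$. On that event, (7), (8) and induction on $t$ give $V(w_t)\ge X_t-D/(216\pi)\ge-D/2$ for all $t$. ∎

## B Proofs of Theorems 2 and 3

**Lemma 1.** *Let $X_1,\dots,X_n$ be adapted real random variables with conditional means $\mu_j$ and conditional second moments at most $G^2$. Let $c_j\in[0,\theta]$ be constants with $\sum_jc_j\le1$. With $B,\lambda$ as in (3), the sum $\Delta=\sum_jc_j(\mathrm{clip}_B(X_j)-\mu_j)$ satisfies*
$$\Pr(|\Delta|>\lambda)\le2e^{-\Lambda},\qquad\mathbb E(|\Delta|-\lambda)_+^2\le4\theta G^2e^{-\Lambda}/\Lambda.$$

*Proof.* For every real $x$, $e^{\mathrm{clip}_1(x)}\le1+x+x^2$. This is standard for $|x|\le1$. For $x>1$ the right side exceeds $3$, and for $x<-1$ it exceeds $1$.

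Since $c_j/\theta\le1$ and $G^2/B^2=\theta\Lambda$, Jensen's inequality gives, conditionally on the past,
$$\mathbb E\exp\Big(\frac{c_j\,\mathrm{clip}_B(X_j)}{\theta B}\Big)\le\Big(1+\frac{\mu_j}B+\theta\Lambda\Big)^{c_j/\theta}\le\exp\Big(\frac{c_j\mu_j}{\theta B}+c_j\Lambda\Big).$$
Thus $\mathbb Ee^{\Delta/(\theta B)}\le e^\Lambda$, and likewise for $-\Delta$. As $\lambda=2\Lambda\theta B$, Markov's inequality gives $\Pr(|\Delta|>\lambda+\theta By)\le2e^{-\Lambda-y}$ for $y\ge0$. Taking $y=0$ proves the first claim. Integrating the tail gives the bound $4\theta^2B^2e^{-\Lambda}$, which is the second. ∎

For a random sequence $v_1,\dots,v_T$, define the norm $[v]=(\mathbb E\sum_{t\le T}\|v_t\|^2)^{1/2}$. It is finite for all sequences below, because the rates, $F_t$ and $m_t$ are bounded and $g_t$ is square-integrable.

The next lemma adapts the usual tracking bound for moving averages (see Guo et al., 2021). Counting only the error above $\lambda$ absorbs the variance of the average.

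**Lemma 2.** *Take $\theta,\rho,\Lambda,H$ as in Theorem 2. Suppose that $w_{t+1}=w_t-p_t-q_t$, where $q_t$ is a martingale difference sequence, and put $Q=D+\frac M2[q]^2$. Fix $j\in\{0,1\}$ and let $z_t=(|m_{t-j}-F_t|-\lambda)_+$. Then*
$$\sqrt H\,[z]\le3\sqrt{\rho Q}+\rho\,[p]/\sqrt H.$$

*Proof.* Let $\beta=1-\theta$, $\bar F_0=0$ and $\bar F_t=\beta\bar F_{t-1}+\theta F_t$. Then $z_t\le x_t+|e_t|$, where
$$x_t=(|m_{t-j}-\bar F_{t-j}|-\lambda)_+,\qquad e_t=F_t-\bar F_{t-j}.$$
Lemma 1 and the choice of $\Lambda$ give $[x]^2\le4dT\theta G^2e^{-\Lambda}\le MD/\theta$.

Set $w_t=w_1$ and $F_t=F_1$ for $t\le0$. Then
$$e_t=\beta^{t-j}F_1+\sum_{r\ge0}\theta\beta^r(F_t-F_{t-j-r}).$$
Since $\|F_1\|^2\le2MD$, the first term has $[\cdot]$-norm at most $\sqrt{2MD/\theta}$.

For a lag $h$, the sequence $w_t-w_{t-h}$ has norm at most $h[p]+\sqrt h\,[q]$. This follows from the triangle inequality for $p$ and orthogonality for $q$. Under the probability weights $\theta\beta^r$, the lag $j+r$ has mean at most $1/\theta$. Smoothness and Jensen's inequality therefore give
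$$[e]\le\sqrt{\frac{2MD}\theta}+\frac M\theta[p]+\frac M{\sqrt\theta}[q].$$
Add the bounds on $[x]$ and $[e]$, and multiply by $\sqrt H=\sqrt{\rho\theta/M}$. The claim follows from $D\le Q$ and $\sqrt{2D}+\sqrt M[q]\le2\sqrt Q$. ∎

### B.1 The case with delayed rates

Let $p_t=\hat a_t\odot F_t$ and $q_t=\hat a_t\odot(g_t-F_t)$. Since $\hat a_t$ is delayed, $q_t$ is a martingale difference sequence. Apply Lemma 2 with $j=1$, and write
$$W=\mathbb E\sum_{t,i}\hat a_{t,i}F_{t,i}^2,\qquad Y=H[z]^2.$$
We have $[p]^2\le HW$ and $MH\le\rho$. Summing the smoothness inequality over $t$ and taking expectations gives
$$W\le D+\frac M2\big([p]^2+[q]^2\big)\le Q+\frac\rho2W. \tag{9}$$
Since $\rho\le1/4$, this yields $\sqrt W\le1.1\sqrt Q$. Lemma 2 then yields $\sqrt Y\le3\sqrt{\rho Q}+\rho\sqrt W\le1.8\sqrt Q$.

Call $(t,i)$ *open* if $|m_{t-1,i}|>2\lambda$. An open pair satisfies $\lambda\le|F_{t,i}|+z_{t,i}$. Using $\lambda^2\ge4\theta G^2$, we get
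$$\frac M2G^2a_{t,i}^2\le\frac{\rho\theta G^2}2a_{t,i}\le\frac\rho8\,\hat a_{t,i}\big(|F_{t,i}|+z_{t,i}\big)^2.$$
The other coordinates together contribute at most $\ell_t^2\sigma^2$ to the conditional mean of $\|q_t\|^2$. Hence
$$Q\le R+\frac\rho8\big(\sqrt W+\sqrt Y\big)^2\le R+\frac{9\rho}8Q.$$
Combining this with (9),
$$W\le\frac{R}{(1-\rho/2)(1-9\rho/8)}\le\frac R{1-13\rho/8}\le(1+3\rho)R.$$
Since $\hat a_{t,i}\ge\ell_t$, this proves (4).

For an open pair, the summand in (5) is at most $\hat a_{t,i}F_{t,i}^2$. For any other pair, $|F_{t,i}|\le3\lambda+z_{t,i}$, so the summand is at most $Hz_{t,i}^2$. The left side of (5) is thus at most $W+Y\le4.5Q\le4.5\cdot\frac{32}{23}R\le7R$. ∎

### B.2 The case with momentum and no delay

Let $b_{t,i}=a_{t,i}-\ell_t\ge0$. The update has the form required by Lemma 2, with
$$p_t=\ell_tF_t+b_t\odot u_t,\qquad q_t=\ell_t(g_t-F_t).$$
In particular, $Q\le R$. Take $j=0$, and write
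$$W=\mathbb E\sum_{t,i}\big(\ell_tF_{t,i}^2+b_{t,i}u_{t,i}^2\big),\qquad Y=H[z]^2.$$
Cauchy–Schwarz gives $p_{t,i}^2\le a_{t,i}(\ell_tF_{t,i}^2+b_{t,i}u_{t,i}^2)$, so $[p]^2\le HW$. Lemma 2 gives $\sqrt Y\le3\sqrt{\rho R}+\rho\sqrt W$.

Since $|m_{t,i}-F_{t,i}|\le\lambda+z_{t,i}$, soft thresholding satisfies, on every sample path,
$$F_{t,i}u_{t,i}\ge u_{t,i}^2-|u_{t,i}|z_{t,i},\qquad(|F_{t,i}|-2\lambda)_+\le|u_{t,i}|+z_{t,i}. \tag{10}$$
The first inequality gives $\mathbb E\sum_t\langle F_t,p_t\rangle\ge W-\sqrt{WY}$. Also $\mathbb E\langle F_t,q_t\rangle=0$. Summing the smoothness inequality,
$$W\le D+\sqrt{WY}+\frac M2([p]+[q])^2\le R+(3+\sqrt2)\sqrt{\rho RW}+\frac32\rho W.$$
Now use $2\sqrt{RW}\le R+W$ and $\sqrt\rho\le1/8$:
$$W\le\frac{1+2.25\sqrt\rho}{1-2.5\sqrt\rho}\,R\le(1+7\sqrt\rho)R.$$
This proves the stated form of (4). It also gives $W\le2R$ and $Y\le R/4$. By the second inequality in (10), the left side of (5) is at most
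$$\mathbb E\sum_{t,i}\Big(\ell_tF_{t,i}^2+b_{t,i}(|u_{t,i}|+z_{t,i})^2\Big)\le(\sqrt W+\sqrt Y)^2\le4R.\qquad∎$$

## C Proof of Theorem 4

There are at most $T$ batches. Apply Lemma 1 to each, conditionally on the past. With probability at least $1-\delta$, every batch satisfies $\|m-\nabla f(w)\|_\infty\le\lambda_n$. On this event,
$$u_i\,\partial_if(w)\ge u_i^2,\qquad|u_i|\ge(|\partial_if(w)|-2\lambda_n)_+ .$$
A move made with batch size $n$ therefore lowers $f$ by at least $\|u\|^2/(2M)\ge4nD/T$. The batches leading to that move use $1+2+\dots+n<2n$ samples. The total decrease is at most $D$, so all moves together use fewer than $T/2$ samples.

Let $n^*$ be the last batch size drawn at $\hat w$. The algorithm spends $2n^*-1$ samples there and leaves fewer than $2n^*$ unused, so $n^*>T/8$. Write $F=\nabla f(\hat w)$. For every power of two $n$,
$$\sum_i(|F_i|-2\lambda_n)_+^2\le\frac{8nMD}T. \tag{11}$$
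For $n\le n^*$, this holds because the test failed. For $n>n^*$, we have $n>T/4$, and it follows from $\|F\|^2\le2MD$.

Let $x$ be the $k$-th largest $|F_i|$. We may assume that $x>0$, and we know that $x\le G$. Choose a power of two $n$ with $64G^2\Lambda/x^2\le n\le128G^2\Lambda/x^2$. Then $2\lambda_n\le x/2$, and (11) gives
$$\frac{kx^2}4\le\frac{1024\,\Lambda MDG^2}{x^2T}.$$
This is the first claim. The others follow from $\sum_{j\le k}j^{-1/2}\le2\sqrt k$ and $\sum_{j\le d}j^{-1}\le\log(ed)$. ∎

## D Proof of Theorem 5

### D.1 The case $k=1$

Start at the origin, and set
$$K=\lceil MD/\mathcal R\rceil,\qquad N=\lfloor d/K\rfloor,\qquad\varepsilon^2=\mathcal R/80000.$$
The hypotheses give $MD/\mathcal R=\mathcal RT/(G^2\log d)\in[1,T]$. Hence $K\le\min\{T,2MD/\mathcal R\}$ and
$$p_0:=\frac{T+1}N\le\frac{4T^2}d\le d^{-1/2}.$$
Split the coordinates into blocks $x^1,\dots,x^K\in\mathbb R^N$, ignoring any that are left over.

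**The objective.** For $i\le N$, define
$$C_i=\{y\in\mathbb R^N: y_i\ge1,\ y_l\le\tfrac14\text{ for all }l\ne i\},\qquad\chi_i(y)=\big(1-4\,\mathrm{dist}(y,C_i)^2\big)_+^2.$$
Distinct sets $C_i$ are more than $1$ apart, so at most one $\chi_i$ is positive at any point.

Let $v(y)$ be $y$ minus its projection onto $C_i$. This map is $1$-Lipschitz, and $\nabla\chi_i=-16(1-4\|v\|^2)_+\,v$. It follows that:

- $\|\nabla\chi_i\|\le4$, and $\nabla\chi_i$ is $32$-Lipschitz;
- $\nabla\chi_i=0$ wherever $\chi_i=0$;
- $\partial_i\chi_i\ge0$, and $\partial_l\chi_i\le0$ for $l\ne i$.

Let $\psi(y)=\int_{-\infty}^y2\min\{1,(2-|r|)_+\}\,dr\in[0,6]$ and $\omega(y)=\int_0^y\mathrm{clip}_1(r)\,dr\ge0$. Draw $I_1,\dots,I_K$ independently and uniformly from $\{1,\dots,N\}$, and define
$$h(x)=\sum_{j,l}\omega(x^j_l)-\sum_{j=1}^Kh_j(x),\qquad h_j(x)=\chi_{I_{j-1}}(x^{j-1})\,\psi(x^j_{I_j}).$$
In $h_1$, the factor $\chi$ is replaced by $1$.

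Each $\nabla h_j$ has norm at most $25$ and Lipschitz constant at most $6\cdot32+2\cdot4\cdot2+2=210$. Terms of equal parity involve disjoint blocks, so $\nabla h$ is $421$-Lipschitz. Also $h(0)-\inf h\le6K$ and $\|\nabla h\|_\infty\le27$. The last bound remains true if some terms $h_j$ are deleted.

We claim that
$$x^K\notin C_{I_K}\quad\Longrightarrow\quad\|\nabla h(x)\|_\infty\ge\tfrac14. \tag{12}$$
If $x^j_l>1/4$ for some $j$ and some $l\ne I_j$, the corresponding partial derivative is at least $1/4$, by the signs above. Otherwise, let $j$ be the first index with $y:=x^j_{I_j}<1$. The factor $\chi$ in $h_j$ then equals $1$, so the partial derivative in $y$ is at most $\mathrm{clip}_1(y)-\psi'(y)\le-1$. This proves (12).

Now put
$$f(w)=\frac{421\varepsilon^2}M\,h\Big(\frac{Mw}{421\varepsilon}\Big).$$
Its gradient is $M$-Lipschitz, its initial gap is at most $2526K\varepsilon^2/M\le D$, and $\|\nabla f\|_\infty\le27\varepsilon\le G/2$.

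**The oracle.** Take $f_s(w)=f(w)+\langle s,w\rangle$ with $s\sim\mathcal N(0,\frac{G^2}2\mathrm{Id})$. Alternatively, return independent coordinates in $\{-G,G\}$ with mean $\nabla f(w)$. Both oracles are unbiased, with coordinate-wise second moments at most $G^2$.

For either oracle, two means $\mu,\mu'\in[-G/2,G/2]^d$ give laws with KL divergence at most $2\|\mu-\mu'\|^2/G^2$. For the second oracle, this follows by bounding each coordinate's divergence by its $\chi^2$ divergence.

**Each link takes many queries.** Fix the algorithm's random seed. Let $x_1,\dots,x_T$ be its rescaled queries and $x_{T+1}$ its rescaled output. Put $\tau_0=1$. For $j\ge1$, let $\tau_j$ be the first $t\le T+1$ with $\chi_{I_j}(x_t^j)>0$, or $\infty$ if there is none. For an integer $n\ge0$, define
$$E_{j,n}=\{\tau_j\le\min(T+1,\tau_{j-1}+n)\}.$$

Compare the true experiment with one in which $h_j$ and $h_{j+1}$ are deleted (only $h_K$ if $j=K$). In the second experiment, the queries and the output are independent of $I_j$. Each of these points makes at most one $\chi_i$ positive in block $j$. So $E_{j,n}$ has probability at most $p_0$ there.

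In both experiments, record the hidden indices and the answers at times $t<\min(\tau_j,\tau_{j-1}+n,T+1)$. Whether an answer is recorded depends only on the indices and the earlier answers, and the record determines $E_{j,n}$.

At recorded times, $\nabla h_{j+1}=0$. Also $\nabla h_j=0$ before $\tau_{j-1}$. The two oracles thus differ at no more than $n$ recorded times, and there their means differ by at most $25\varepsilon$ in norm. By the chain rule, the KL divergence between the records is at most $1250\,n\varepsilon^2/G^2$.

For $n=0$ the records have the same law, so $\Pr(E_{j,0})\le p_0$. For $n=\lfloor2T/K\rfloor$, the divergence is at most $\frac1{32}\log d$. Apply data processing and the bound $\mathrm{kl}(p\,\|\,q)\ge p\log(1/q)-\log2$ for Bernoulli laws. Since $d\ge2^{32}$,
$$\Pr(E_{j,n})\le\frac{\frac1{32}\log d+\log2}{\frac12\log d}\le\frac18.$$

**The chain is not completed.** Suppose that $\tau_K\le T+1$ and no $E_{j,0}$ occurs. Then $1=\tau_0<\tau_1<\dots<\tau_K\le T+1$. The gaps sum to at most $T$, so at least $K/2$ of the events $E_{j,n}$ occur. By Markov's inequality,
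$$\Pr(\tau_K\le T+1)\le Kp_0+\tfrac14\le\tfrac12.$$
By (12), the output has $\|\nabla f(\hat w)\|_\infty^2\ge\varepsilon^2/16$ with probability at least $1/2$. This remains true after averaging over the seed.

### D.2 The case of general $k$

Add $k$ independent copies of the construction on disjoint coordinates, each with dimension $d'$ and gap $D/k$. The sum satisfies (A1) and (A2). Each copy meets the hypotheses of D.1 with $\mathcal R/k$ in place of $\mathcal R$.

An algorithm for the sum is a randomized algorithm for any one copy, because the other copies can be simulated. So with probability at least $1/2$, a given copy has a squared partial derivative of at least $\mathcal R/(1.28\cdot10^6\,k)$ at the output.

The fraction of copies with this property lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event,
$$\|\nabla f(\hat w)\|_{(k)}^2\ge\frac{\mathcal R}{5.12\cdot10^6}\ge10^{-7}\mathcal R.$$
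By averaging, some fixed choice of the hidden indices gives this event probability at least $1/3$. ∎
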